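# Sharply Adaptive Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-armed non-parametric bandit problem with stochastic covariates when the smoothness of the payoff functions is unknown. Published adaptive policies assume self-similar payoffs and exceed the minimax regret by a logarithmic factor. We show that for hard problems adaptation needs no such assumption and does not cost even a constant factor. In each dimension $d\ge2$ we construct one policy whose worst-case regret is $(1+o(1))$ times the minimax regret, simultaneously over all classes with Hölder exponent $\beta\le1$, margin exponent $\alpha<1$, and arbitrary Hölder, margin and density constants. The same holds for $d=1$ when $\beta(1+3\alpha)\le1$, which includes every such class without a margin condition. The proof shows that the minimax regret is asymptotically attained by rules that act separately on small bins, and that the best of these rules can be identified from a vanishing fraction of the horizon.

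## 1. Introduction

In a contextual multi-armed bandit (MAB) problem, a decision maker repeatedly observes a covariate, selects an action, and sees the reward of that action only. In the non-parametric version, the payoff functions are restricted only by a Hölder exponent $\beta$ and a margin exponent $\alpha$. For $\beta\le1$, covariates of dimension $d$ and horizon $T$, the minimax regret is of order $T^{\zeta}$, where

$$\zeta=1-\frac{\beta(1+\alpha)}{2\beta+d}$$

(Rigollet and Zeevi 2010, Perchet and Rigollet 2013). The policies that attain this order take the smoothness as an input.

Gur, Momeni and Wager (2022) asked what is lost when that input is unavailable. They found pairs of classes over which no policy is rate optimal simultaneously. For self-similar payoffs, they gave a policy that loses only a power of $\log T$. In simulations they measured the cost of adaptation by the relative excess regret over a correctly tuned policy. The best conceivable answer to their question is that, in the worst case, this relative excess vanishes even against the exactly minimax policy.

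In non-parametric estimation an answer of this strength is the theorem of Efromovich and Pinsker (1984). There, all candidate estimators can be computed from one sample and compared afterwards. A bandit policy has no such option. To lose only a factor $1+o(1)$, it must explore in essentially the right way from the first $o(T)$ rounds onward, before it can resolve the features of the payoffs that determine its regret. This paper shows that it can.

### 1.1 Main Contributions

*(1) Sharp adaptation.* Theorem 3.1 gives one policy that is asymptotically exactly minimax over all the classes described in the abstract. It knows none of their six parameters and does not assume self-similarity.

*(2) Forecasting the regret of local rules.* We show that a short randomized trial on a few bins predicts the total regret that each of a rich family of bin-by-bin rules would incur over the whole horizon. This gives an oracle inequality with leading constant arbitrarily close to one (Proposition 4.5).

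*(3) Locality of the minimax problem.* We show that on every instance some rule of this family has regret at most the minimax regret of the class, up to an arbitrarily small relative error (Proposition 5.1). The argument needs no formula for the minimax regret.

The result is asymptotic. It does not evaluate the minimax constant, and the policy is not designed to be practical.

### 1.2 Related Literature

**Adaptation in Non-parametric MAB.** The closest work is Gur et al. (2022). Self-similarity is also the route to adaptation in Qian and Yang (2016), Cai, Cai and Li (2024), and Ma and Cai (2026). These guarantees all hold up to logarithmic factors. For continuum-armed bandits, adaptation has a polynomial cost (Locatelli and Carpentier 2018, Hadiji 2019). Our use of randomly placed experiments is a spatial analogue of the randomly timed exploration of Auer, Gajane and Ortner (2019) for non-stationary bandits.

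**Compound Decisions and Empirical Bayes.** Competing with the best common rule for many small problems is the idea of Robbins (1951). Zhang (2005) used it to obtain exactly adaptive wavelet estimators. Hsu et al. (2019) tune bandit algorithms on sampled instances, and Adusumilli, Gu and Tao (2026) study empirical Bayes estimation after many adaptive experiments. In our problem the small experiments run concurrently, so none has finished when the rule must be chosen. They are also coupled by the Hölder and margin constraints.

**Technical Antecedents.** Unbiased estimation of a polynomial approximation comes from functional estimation (Lepski, Nemirovski and Spokoiny 1999, Cai and Low 2011). Feeding a bandit algorithm from queues of stored rewards appears in Joulani, György and Szepesvári (2013). We also use a Le Cam-type randomization between binomial experiments and a variant of Riesz's rising sun argument.

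## 2. Problem Formulation

**Reward and Feedback Structure.** In each round $u=1,\dots,T$, a covariate $X_u\in[0,1]^d$ is drawn independently from a law $P_X$ with density $p$. The decision maker sees $X_u$, selects $\pi_u\in\{1,2\}$, and receives a Bernoulli reward with mean $f_{\pi_u}(X_u)$. We call $g=f_1-f_2$ the gap. All norms are sup-norms.

**Policies and Performance.** A policy is non-anticipating, may randomize, and may depend on $T$. Its regret on the instance $\mathsf P=(p,f_1,f_2)$ is

$$\mathcal R^\pi(\mathsf P;T)=\mathbb E\sum_{u=1}^T\Big[\max_k f_k(X_u)-f_{\pi_u}(X_u)\Big].$$

### 2.1 Model Assumptions

**Assumption 1 (Smoothness).** $|f_k(x)-f_k(x')|\le L\|x-x'\|^\beta$ for all $x,x'$ and $k=1,2$.

**Assumption 2 (Covariate distribution).** $\underline\rho\le p\le\bar\rho$.

**Assumption 3 (Margin condition).** $P_X(0<|g|\le\delta)\le C_0\delta^\alpha$ for all $\delta>0$.

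Assumption 3 is vacuous if $\alpha=0$ and $C_0=1$. For $\mathfrak p=(\beta,L,\alpha,C_0,\underline\rho,\bar\rho)$, let $\mathcal P(\mathfrak p)$ be the class of instances satisfying the three assumptions, and let

$$\mathcal R^*(\mathfrak p;T)=\inf_\pi\sup_{\mathsf P\in\mathcal P(\mathfrak p)}\mathcal R^\pi(\mathsf P;T).$$

### 2.2 The Sharply Adaptive Property

**Definition 2.1.** A policy $\pi$ is *sharply adaptive* over a set of parameter vectors if, for every $\mathfrak p$ in the set,

$$\lim_{T\to\infty}\frac{\sup_{\mathsf P\in\mathcal P(\mathfrak p)}\mathcal R^\pi(\mathsf P;T)}{\mathcal R^*(\mathfrak p;T)}=1 .$$

## 3. Costless Adaptation to Smoothness

Let $\mathfrak H_d$ be the set of parameter vectors with

$$0<\beta\le1,\qquad 0\le\alpha<1,\qquad L,C_0>0,\qquad 0<\underline\rho\le1\le\bar\rho,$$

and, if $d=1$, also $\beta(1+3\alpha)\le1$. On this set,

$$\zeta>1/2\qquad\text{and}\qquad\zeta\ge 2/(d+2).\tag{3.1}$$

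**Theorem 3.1 (Sharp adaptation).** *For every $d\ge1$ there is a policy, depending only on $d$ and $T$, that is sharply adaptive over $\mathfrak H_d$.*

For $d\ge2$, the theorem covers the whole regime $\beta\le 1$, $\alpha<1$ that Perchet and Rigollet (2013) call difficult. It extends to arbitrary rewards in $[0,1]$, because a reward $Y$ can be replaced by a Bernoulli$(Y)$ draw.

Some restriction on the parameters is necessary, by the impossibility theorem of Gur et al. (2022). Their examples have $d=1$ and $\alpha\ge1$. Within $\mathfrak H_d$, their lower bound has an exponent smaller than $\zeta$.

### 3.1 Key Ideas in the Proof of Theorem 3.1

We use bins that are wider than the critical scale $T^{-1/(2\beta+d)}$ by a large constant factor. A short sequential test settles the bins in which one arm is clearly better. Each remaining bin receives a label that records a rough estimate of its payoffs.

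The regret that a rule will incur on such a bin is a Lipschitz function of finitely many normalized means. A short sample says little about the means of any one bin. It does give unbiased estimates of polynomials in them, and the errors average out across bins. This allows us to select both the bin width and a rule for each label early on.

To compare with the minimax regret, we cut the true instance into its bins and reassemble independent random copies of them into a new instance. Bins with the same label are close enough to be glued together after reflection, with almost no change in the Hölder and margin constants. On one piece of the new instance, a minimax policy acts as a local rule. That rule is among those our policy competes with.

All proofs are in the appendices.

## 4. The Policy

### 4.1 Conventions

Fix a compact set $\Lambda\subset\mathfrak H_d$, and let $\rho_0$ be the minimum of $\underline\rho$ on $\Lambda$. The policy of this section depends on $\Lambda$. That dependence is removed in §A.1.

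The constants $C,c>0$ and a sufficiently small exponent $\kappa>0$ depend only on $\Lambda$ and $d$. We use four tuning constants,

$$\eta,\qquad \varepsilon,\qquad 1/K,\qquad\gamma,$$

each sufficiently small in terms of $\Lambda$ and the preceding ones, with $K$ a power of two. Put

$$a=1-\eta^2,\qquad y=\log(1/\varepsilon),\qquad A=y^3 .$$

A constant $C_\varepsilon$ may depend on $\eta$ and $\varepsilon$, but not on $K$ or $\gamma$. The symbols $O$ and $o$ refer to $T\to\infty$ with the tuning constants fixed. They are uniform over $\mathfrak p\in\Lambda$ and $\mathsf P\in\mathcal P(\mathfrak p)$, and all statements are for sufficiently large $T$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-k})$ for every $k$. All random quantities below are bounded by a power of $T$, so these complements can be ignored in expectations. If a step cannot be completed, the policy acts arbitrarily.

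A *map* is a function $\varphi:[0,1]^d\to[-1,1]$. Playing it means selecting arm 1 with probability $(1+\varphi(x))/2$. Its regret per round on a set $B$ is

$$r_B(\varphi)=\tfrac12\int_B(|g|-\varphi g)\,dP_X ,$$

and we write $r(\varphi)$ when $B$ is the whole cube. A map is *tame* if $\frac12(|g|-\varphi g)\le T^{-\kappa}$ everywhere.

The policy runs in stages. Each stage has a length parameter $t\in[\sqrt T,T]$, which is a power of two, and a weight $\omega$. *Pilot stages* have $\omega=1$. The *final stage* has $\omega=\varepsilon$ and $\varepsilon^2T/2<t\le\varepsilon^2T$.

### 4.2 Screening

**Bins.** Let $M=\lceil t^{1/(d+2)}/\log T\rceil$. Draw $U$ uniformly from $[-\frac12,\frac12]$, and cut each coordinate axis at the points $(i+U)/M$, $1\le i<M$. The resulting boxes are the bins of level 0. Halving all sides $j$ times gives the $N_j=(2^jM)^d$ bins of level $j$. Their sides lie in $[w_j/2,3w_j/2]$, where $w_j=N_j^{-1/d}$.

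Let $n_j$ be the largest power of two not exceeding $\rho_02^{-d}t/(100N_j)$, and put $\sigma_j=n_j^{-1/2}$. We use only levels with $\sigma_j\le T^{-3\kappa}$. Chernoff's bound then shows that all the samples requested below arrive in time w.o.p.

**The test.** To *screen* a bin $B$ of level $j$, pull a uniformly random arm on each of up to $n_j$ visits. If the reward is $Y$, record $2Y$ for arm 1 and $-2Y$ for arm 2. The records have mean $g_B=\mathbb E[g(X)\mid X\in B]$.

After $2^{-i}n_j$ visits, for $i=\log_2n_j,\dots,1,0$, stop if the average record has absolute value at least $A(i+1)2^{i/2}\sigma_j$. In that case the *verdict* $s_B$ is the sign of the average, and $D_B=2^{-i}$. If the test never stops, the bin is *undecided*, with $s_B=0$ and $D_B=1$. Define

$$\psi_B=s_B(1-\omega D_B),\qquad u_j=\sum_B\mathbb E\,r_B(\psi_B),\qquad e_j=\sum_B\mathbb E[D_B]\,r_B(0).$$

The *screened map* equals $\psi_B$ on each bin $B$. Thus $u_j$ is its expected regret per round, and $e_j$ measures the cost of screening. Since $r_B$ is affine and nonnegative on maps,

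$$r_B(\psi_B)\ge\omega D_B\,r_B(0).\tag{4.1}$$

The *reference level* $j^*$, which the policy does not know, is the largest $j$ with $w_j^\beta\ge y^2\sigma_j$. Write $z_B=|g_B|/\sigma_j$ and $\Gamma(z)=(1+z)^{-(3+\alpha)/2}$. Call a verdict *false* if $s_B\ne0$ and $s_Bg_B\le A\sigma_j/2$.

**Lemma 4.1 (Screening).**

1. *A false verdict has probability at most $\exp(-cA^2-c\log^2(1+z_B))$. If $z_B\ge2A$, then $\mathbb P(s_B=0)\le2e^{-z_B^2/32}$.*
2. $\mathbb E D_B\le\sigma_j^2+CA^2\,\Gamma(z_B)$.
3. *The screened map is tame w.o.p.*
4. *At level $j^*$, with subscripts dropped, $w\ge t^{-1/(2\beta+d)}$, $w^\beta\le Cy^2\sigma$, $\sigma^{1+\alpha}\le Ct^{\zeta-1}$, and*
$$\sum_B\Gamma(z_B)r_B(0)\le CA^2\sigma^{1+\alpha},\qquad e_{j^*}+u_{j^*}\le CA^4\sigma^{1+\alpha}.$$
*Decided bins contribute at most $CA^4\omega\sigma^{1+\alpha}$ to $u_{j^*}$.*

### 4.3 Labels, Local Rules and Forecasts

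This subsection concerns the final stage only.

**Labels.** Cut each bin into $K^d$ congruent sub-bins. Let $p_i$ be the probability of sub-bin $i$, and let $\bar f_{ik}$ be the conditional mean of $f_k$ on it.

From $t$ covariates, compute the empirical frequency of every sub-bin at every level. Round it down to a number $\hat p_i$ such that $N_j\hat p_i$ is an integer power of $1+\gamma/2$. Then $|\hat p_i/p_i-1|\le\gamma$ for all sub-bins w.o.p. Until Proposition 4.5, we condition on $U$ and on estimates with this accuracy.

To *sketch* an undecided bin, pull each arm $n_j/K^d$ times in each sub-bin. Let $\hat f_{ik}$ be the sample means, let $c_B$ be their average, and put

$$\ell_{ik}=\lfloor(\hat f_{ik}-c_B)/\sigma_j\rfloor,\qquad \theta_{ik}=(\bar f_{ik}-c_B)/\sigma_j .$$

If all $|\ell_{ik}|\le K^d$, the bin receives the *label* $\ell=((\ell_{ik}),(N_j\hat p_i))$. Otherwise it has no label. There are $O(1)$ possible labels. The vector $\theta$ is not observed.

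**Local rules.** The *canonical problem* with arrival probabilities $q=(q_i)$ has $T$ rounds. In each round, context $i$ arrives with probability $q_i$, and with the remaining probability nothing arrives. Arm $k$ in context $i$ is Bernoulli with mean $\frac12+a\sigma_j\theta_{ik}$, truncated to $[\frac14,\frac34]$.

A *local rule* for a label consists of a vector $q$ with $|\hat p_i/q_i-1|\le\gamma$ for all $i$, together with any policy for this canonical problem. Its *allocation* $\lambda_i(\theta)\in[-1,1]$ is the expected number of pulls of arm 1 minus those of arm 2 in context $i$, divided by $Tq_i$.

**Lemma 4.2 (Emulation).** *Given $c_B$, a local rule can be emulated on a labelled bin $B$ for $T$ rounds, with regret per round*

$$r_B(0)-\tfrac12\sum_ip_i(\bar f_{i1}-\bar f_{i2})\tilde\lambda_i .$$

*Here $|\tilde\lambda_i|\le1$ and $|\tilde\lambda_i-\lambda_i(\theta)|\le C\gamma+o(1)$, uniformly over rules and over $\theta$ in any bounded set.*

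A *plan* $\Phi$ assigns a local rule to each label. To *deploy* $(j,\Phi)$, first screen every bin of level $j$ and sketch the undecided ones. Then, for $T$ rounds, emulate the assigned rule on each labelled bin and play $\psi_B$ on every other bin. Let $r(j,\Phi)$ be the expected regret per round during these $T$ rounds.

**Lemma 4.3 (Forecasts).** *There are statistics $F_B(\Phi)$, computed from a second independent sketch of each labelled bin and equal to zero on other bins, such that $I(j,\Phi):=u_j-(1-\varepsilon)\sum_B\mathbb EF_B(\Phi)$ satisfies*

$$\max\Big\{(1-\varepsilon)r(j,\Phi),\ \frac\varepsilon2u_j,\ \frac\varepsilon2e_j\Big\}\le I(j,\Phi)\le r(j,\Phi)+2\varepsilon e_j .\tag{4.2}$$

*Moreover, $|F_B(\Phi)|\le\sigma_j(\log T)^{O(1)}/N_j$ w.o.p. At each level, the plans give rise to only $O(1)$ distinct families of statistics.*

The lemma holds at every level, including those that are much too coarse or too fine. In pilot stages there are no sketches or plans, and we set $F_B=0$ and $I(j)=u_j$. By (4.1), $I(j)\ge e_j$ in those stages.

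### 4.4 The Trial

A *trial* lasts $2t$ rounds and compares all levels and plans with a current map $\varphi$. It contains one *experiment* $(j,m)$ for each level $j$ and each power of two $m$ with $1\le m\le N_0/\log^2T$.

**Sampling.** Independently, each bin of level 0 joins experiment $(j,m)$ with probability $m/N_0$, or joins none. If it joins, one of its descendants of level $j$ is chosen uniformly and is *audited* by that experiment. Outside the audited bins, $\varphi$ is played.

On each visit to an audited bin $B$, toss a fair coin.

- On tails, play $\varphi$.
- On heads in the first $t$ rounds, carry out the screening of $B$, followed by its sketches where applicable. Play $\varphi$ if no pull is requested.
- On heads in the last $t$ rounds, play $\psi_B$.

**Stopping.** Each experiment keeps a running total, adding the reward on tails and subtracting it on heads. If the total exceeds

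$$T^{-\kappa/5}t/N_0+\sqrt t\log^2T,\tag{4.3}$$

the experiment is stopped and its bins revert to $\varphi$.

**Selection.** Let $\hat d_B$ be $2/t$ times the contribution of $B$ to the total during the last $t$ rounds. Among all plans and all experiments that were not stopped, select a pair minimizing

$$\frac{N_j}m\sum_{B\text{ audited}}\big[\hat d_B-(1-\varepsilon)F_B(\Phi)\big]+\operatorname{pen}(j,m),\qquad \operatorname{pen}(j,m)=T^\kappa\sigma_j^2+\frac{T^{-\kappa/2}}m .\tag{4.4}$$

Denote the selected level and plan by $(\hat j,\hat\Phi)$.

**Lemma 4.4 (Selection).** *If $\varphi$ is tame, the expected regret during the trial is at most $2t\,r(\varphi)+o(t^\zeta)$, and w.o.p.*

$$I(\hat j,\hat\Phi)\le\min_\Phi I(j^*,\Phi)+o\big(t^{\zeta-1}+r(\varphi)\big).$$

### 4.5 The Complete Policy

**Algorithm 1.**

1. Let $t$ be the smallest power of two that is at least $\sqrt T$. Spend $t$ rounds screening the bins of level 0, and let $\varphi$ be the screened map.
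2. While $t\le\varepsilon^2T/2$, run a pilot stage. Draw new bins and run a trial against $\varphi$. Spend $t$ more rounds screening all bins of level $\hat j$ afresh, playing $\varphi$ when no pull is requested. Replace $\varphi$ by the screened map and double $t$.
3. Run the final stage. Draw new bins, and play $\varphi$ for $t$ rounds to compute the $\hat p_i$. Run a trial against $\varphi$.
4. Deploy $(\hat j,\hat\Phi)$ with fresh data until the horizon ends. Allot $t$ rounds to its screening and sketches, playing $\varphi$ when no pull is requested.

From now on $j^*$ is the reference level of the final stage, and expectations also average over $U$ and the $\hat p_i$.

**Proposition 4.5 (Oracle inequality).** *For every $\mathfrak p\in\Lambda$ and $\mathsf P\in\mathcal P(\mathfrak p)$, Algorithm 1 satisfies*

$$\mathcal R^\pi(\mathsf P;T)\le(1+C\varepsilon)\,T\,\mathbb E\inf_\Phi r(j^*,\Phi)+\eta T^\zeta .$$

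## 5. Locality of the Minimax Problem

A minimax policy may pool information across the covariate space in any way. The next result shows that, to first order, it does no better in the worst case than a plan suited to the instance.

**Proposition 5.1 (Local rules attain the minimax regret).** *For every $\mathfrak p\in\Lambda$ and $\mathsf P\in\mathcal P(\mathfrak p)$,*

$$T\,\mathbb E\inf_\Phi r(j^*,\Phi)\le(1+C\eta)\,\mathcal R^*(\mathfrak p;T)+C\eta T^\zeta .$$

The class on the right has exactly the same six parameters as the class containing $\mathsf P$. Much of the proof is devoted to preserving them. Theorem 3.1 follows from Propositions 4.5 and 5.1 by letting $\eta$ shrink and $\Lambda$ grow slowly with $T$.

## 6. Concluding Remarks

**Summary and Implications.** Over $\mathfrak H_d$, knowing the smoothness has no first-order value for worst-case regret. The policy never estimates $\beta$, which is why it needs no lower bound on estimation bias such as self-similarity. It estimates differences in total regret, and these are averages over many bins.

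**Avenues for Future Research.** Our proof does not cover $\beta>1$, $\alpha\ge1$, or the rest of the range for $d=1$. It also gives no rate for the $o(1)$ term. Finally, Proposition 5.1 suggests describing the minimax constant through a variational problem over Bayesian bandits on a bounded cube.

## Appendix A. Proofs of Main Results

### A.1 Proof of Theorem 3.1

Write $\mathfrak H_d$ as an increasing union of compact sets $\Lambda_k$. By Propositions 4.5 and 5.1, there are policies $\pi^{(k)}$ and an increasing sequence of integers $T_k$ such that

$$\sup_{\mathsf P\in\mathcal P(\mathfrak p)}\mathcal R^{\pi^{(k)}}(\mathsf P;T)\le(1+1/k)\mathcal R^*(\mathfrak p;T)+T^\zeta/k\qquad(\mathfrak p\in\Lambda_k,\ T\ge T_k).$$

Use $\pi^{(k)}$ when $T_k\le T<T_{k+1}$.

It remains to check that $\mathcal R^*(\mathfrak p;T)\ge cT^\zeta$. We recall the construction of Rigollet and Zeevi (2010), to include $\alpha=0$ and arbitrary $C_0$. Take uniform covariates, $f_2=\frac12$, and $h=T^{-1/(2\beta+d)}$. On each of $\lfloor c_1h^{\alpha\beta-d}\rfloor$ disjoint cubes $E$ of side $h$, let $g=\pm c_2\operatorname{dist}(\cdot,\partial E)^\beta$, with independent fair signs. Let $g=0$ elsewhere.

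Assumption 1 holds for small $c_2$. The margin probability is at most

$$c_1h^{\alpha\beta}\min\{1,C\delta^{1/\beta}/h\}\le Cc_1\delta^\alpha,$$

so Assumption 3 holds for small $c_1$. Flipping one sign changes the law of the history by Kullback–Leibler divergence at most $CTh^{2\beta+d}=C$. By the Bretagnolle–Huber inequality, every policy therefore errs with probability at least $c$ on each visit to a cube. Its average regret is at least $cTh^{\alpha\beta+\beta}=cT^\zeta$. ∎

### A.2 Proof of Proposition 4.5

By Lemma 4.1, every map $\varphi$ used by the policy is tame w.o.p. By Wald's identity and Assumption 2, the pulls requested to screen and sketch all bins of level $j$ have expected regret at most $Cte_j$.

Let $x_t=t\,\mathbb Er(\varphi)$, where $\varphi$ is the map entering the stage with parameter $t$. For a pilot stage, Lemmas 4.1 and 4.4 give

$$x_{2t}=2t\,\mathbb EI(\hat j)\le CA^4t^\zeta+x_t/2 .$$

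Since $e_j\le I(j)$, the regret of this stage is at most $3x_t+Cx_{2t}+o(t^\zeta)$. The first $x_t$, and the regret of step 1, are $O(\sqrt T)$. Summing the recursion bounds the regret of steps 1 and 2, and also the last $x_t$, by $CA^4\varepsilon^{2\zeta}T^\zeta$.

In the final stage, playing $\varphi$ and running the trial cost at most $4x_t+o(T^\zeta)$. Cutting the deployment short can only reduce its regret. By (4.2) and $t\le\varepsilon^2T$, the remaining regret is at most

$$\mathbb E\big[Cte_{\hat j}+Tr(\hat j,\hat\Phi)\big]\le(1+C\varepsilon)\,T\,\mathbb EI(\hat j,\hat\Phi).$$

Lemma 4.4, (4.2) and Lemma 4.1 give

$$T\,\mathbb EI(\hat j,\hat\Phi)\le T\,\mathbb E\inf_\Phi r(j^*,\Phi)+CA^4\varepsilon^{2\zeta-1}T^\zeta+o(T^\zeta).$$

By (3.1), $A^4\varepsilon^{2\zeta-1}\to0$ as $\varepsilon\to0$, uniformly on $\Lambda$. ∎

### A.3 Proof of Proposition 5.1

Write $w,N,\sigma$ for the quantities at level $j^*$. By their definitions and Lemma 4.1,

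$$y^2\sigma\le w^\beta\le Cy^2\sigma,\qquad \frac{T\sigma^2}N\le \frac C{\varepsilon^{2}},\qquad T\sigma^{1+\alpha}\le C\varepsilon^{2\zeta-2}T^\zeta,\qquad N\sigma^\alpha\ge T^c.\tag{A.1}$$

**Step 1 (Restricting to proper bins).** Fix a power of two $W$, depending only on $\eta$ and $\Lambda$, with $W^{-\beta}\le\eta^4/32$. Group the sub-bins of each bin into $W^d$ congruent boxes. Call an undecided bin *proper* if:

- (a) its ancestor of level 0 does not touch the boundary of $[0,1]^d$;
- (b) $z_B\le2A$ and $\sup_B|g|\ge\varepsilon\sigma$;
- (c) it has a label, and for each box and arm the average of $\hat f_{ik}-\bar f_{ik}$ is at most $y\sigma$ in absolute value.

We bound the regret per round on all other bins, under any plan.

By Lemma 4.1, decided bins contribute at most $CA^4\varepsilon\sigma^{1+\alpha}$. So do undecided bins with $z_B>2A$, because $2e^{-z^2/32}\le\varepsilon\Gamma(z)$ for $z>2A$. Bins with $\sup_B|g|<\varepsilon\sigma$ contribute at most $C_0(\varepsilon\sigma)^{1+\alpha}$.

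Given (a) and (b), Hoeffding's inequality bounds the probability that (c) fails by

$$4W^de^{-2y^2/W^d}+4K^de^{-K^d/8}\le\varepsilon .$$

These failures contribute at most $2\varepsilon e_{j^*}$.

Finally, the bins violating (a) have total probability at most $Cw_0$, and every bin satisfies $\mathbb P(s_B=0)\sup_B|g|\le CA\sigma$. When undecided, these bins contribute at most $CAw_0\sigma$. This is $o(\sigma^{1+\alpha})$, since $\alpha\beta/(2\beta+d)<1/(d+2)$.

By (A.1), bins that are not proper therefore contribute at most $\eta T^\zeta$ to $T\,\mathbb Er(j^*,\Phi)$.

A proper bin is a cube of side $w$. It contains a cube of side at least $w/C_\varepsilon$ on which $0<|g|\le CA\sigma$. Assumptions 2 and 3 give

$$\#\{\text{proper bins}\}\le C_\varepsilon N\sigma^\alpha.\tag{A.2}$$

**Step 2 (Bins with a common label).** Translate each proper bin to $[0,w]^d$. Attach to it the pair of functions $v=(f_1-c_B,f_2-c_B)$, which satisfies $\|v\|\le CA\sigma$, and the vector $(p_i)$.

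Let $\nu_\ell$ be the expected counting measure of these data over the proper bins with label $\ell$. The expectation includes $U$ and the $\hat p_i$. Let $|\nu_\ell|$ be its total mass, ignore labels of mass zero, and let $q_\ell$ be the average of $(p_i)$ under $\nu_\ell/|\nu_\ell|$. Then $q_\ell$ is allowed in a local rule for $\ell$. On every proper bin with this label, both $p_i/q_{\ell,i}$ and its inverse are at most $1+3\gamma$.

By (c), the label determines $v$ to within $L(w/W)^\beta+(y+1)\sigma$. Two pairs with the same label are therefore within

$$\delta_0:=L\eta^4w^\beta/8$$

of each other.

For $s\ge0$, define an operation on pairs by

$$(\mathsf M_sv)_k=\operatorname{median}\{v_k-s,\ (v_1+v_2)/2,\ v_k+s\}.$$

It moves each function by at most $s$ and does not increase their common Hölder constant. It replaces the gap $G$ by $\operatorname{sign}(G)(|G|-2s)_+$.

For each label, choose one of its pairs and apply $\mathsf M_{\delta_0}$ to it. Call the result $v^\ell$. Every pair $v$ with this label satisfies $\|v-v^\ell\|\le2\delta_0$. Moreover, wherever the gap of $v^\ell$ is nonzero, the gap of $v$ is nonzero with the same sign. Put

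$$\chi(x)=\min\Big\{1,\frac{\operatorname{dist}(x,\partial[0,w]^d)}{\eta^2w}\Big\},\qquad\tilde v=\chi v+(1-\chi)v^\ell .$$

The gaps $g$ of $v$ and $\tilde g$ of $\tilde v$ then satisfy

$$\tilde g g\ge0,\qquad|\tilde g|\ge\chi|g|,\qquad g=0\Rightarrow\tilde g=0.\tag{A.3}$$

**Step 3 (Constructing problem instances).** Let $J=\lceil\log T\rceil$. A *block* is a cube made of $J^d$ *tiles* of side $w$. Identify each tile with $[0,w]^d$ so that adjacent tiles are mirror images. The resulting folding map from the block to $[0,w]^d$ is 1-Lipschitz.

Place $\lfloor(1-\eta)|\nu_\ell|/J^d\rfloor$ disjoint blocks of each label $\ell$ in $[0,1]^d$. They fit, because their total volume is at most $1-\eta$ and $Jw\to0$. Let $\mathsf n_\ell$ be the number of tiles of label $\ell$.

Define a covariate law $P'_X$ as follows. On a tile of label $\ell$, spread mass $q_{\ell,i}$ uniformly over sub-bin $i$. Spread the remaining mass uniformly outside the blocks. On the tiles, the density is an average of values of $p$. Outside them, it equals $\int(1-\varpi)p\big/\int(1-\varpi)$, where

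$$\varpi(x)=\sum_\ell\frac{\mathsf n_\ell}{|\nu_\ell|}\,\mathbb P(\text{the bin of }x\text{ is proper with label }\ell)\in[0,1-\eta].$$

Thus $P_X'$ satisfies Assumption 2.

Independently for each tile of label $\ell$, draw $v$ from $\nu_\ell/|\nu_\ell|$ and place $\tilde v$ on the tile. Consider two points of a block at distance $h$.

- If they lie in one tile, each coordinate of $\tilde v$ changes by at most $Lh^\beta+2\delta_0\min\{1,h/(\eta^2w)\}$.
- If they lie in different tiles, $\chi\le\min\{1,h/(\eta^2w)\}$ at both points. Comparing with the folded function $v^\ell$ gives the same bound with $4\delta_0$ in place of $2\delta_0$.

The Hölder constant on a block is therefore at most $L(1+\eta^2/2)$.

On each block, let $\tau(x)=\min\{1,\operatorname{dist}(x,\partial\,\text{block})/(\sqrt Jw)\}$ and $V=a\tau\tilde v$. Let $V=0$ outside the blocks. The same two-case argument shows that $\tau$ adds at most $CA\sigma(\sqrt Jw)^{-\beta}=o(1)$ to the Hölder constant. Since $a=1-\eta^2$, the pair $V$ is $(\beta,L)$-Hölder on the whole cube.

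Call a tile *inner* if $\tau\equiv1$ on it. All but an $o(1)$ fraction of the tiles of each block are inner.

**Step 4 (Enforcing the margin condition).** Let $\delta_1=2L(w/K)^\beta$. This bounds the oscillation of $g$, and of $V_1-V_2$, on a sub-bin. Define

$$\mu(\delta)=\mathbb E\,P'_X(\delta_1<|V_1-V_2|\le\delta).$$

Let $\mathcal G_U$ be the set of points having some coordinate in $U/M+w\mathbb Z$. For every fixed $x$,

$$\mathbb P\big(\operatorname{dist}(x,\mathcal G_U)\le zw\big)\le2dz\qquad(z>0).\tag{A.4}$$

On proper bins, $\chi$ coincides with $\chi_U=\min\{1,\operatorname{dist}(\cdot,\mathcal G_U)/(\eta^2w)\}$. By (A.4) and $\alpha<1$, we have $\mathbb E\chi_U(x)^{-\alpha}\le1+C\eta^2$.

If a sub-bin of an inner tile meets $\{\delta_1<|V_1-V_2|\le\delta\}$, then $0<a|\tilde g|\le\delta+\delta_1$ throughout that sub-bin. By (A.2), the tiles that are not inner have total mass $o(\sigma^\alpha)$. Using (A.3), and then Assumption 3 with Fubini's theorem, we obtain

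$$\begin{aligned}\mu(\delta)&\le(1-\eta)(1+3\gamma)\,\mathbb E\,P_X\Big(0<|g|\le\frac{\delta+\delta_1}{a\chi_U}\Big)+o(\sigma^\alpha)\\&\le(1-\eta/2)\,C_0(\delta+\delta_1)^\alpha .\end{aligned}\tag{A.5}$$

In the second line, (A.4) lets us replace $\chi_U(x)$ by a stochastically smaller variable whose law does not depend on $x$ and which obeys the same moment bound.

We next remove the shift $\delta_1$ and control very small gaps. The function

$$\Psi(\delta)=(1-\eta/4)\,C_0\min\{\delta^\alpha,\ \delta\,\delta_1^{\alpha-1}\}$$

is concave and vanishes at zero, so it is subadditive. Let $\delta_2$ maximize $\mu(s)-\Psi(s-\delta_1)$ over $s\ge\delta_1$. A maximizer exists because $\mu$ is upper semicontinuous and eventually constant.

The maximum is nonnegative, so $\Psi(\delta_2-\delta_1)\le\mu(\delta_2)$. Together with (A.5), this gives

$$\delta_2\le C\delta_1/\eta\le C_\varepsilon K^{-\beta}\sigma.\tag{A.6}$$

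Maximality and subadditivity also give $\mu(\delta_2+\delta)-\mu(\delta_2)\le\Psi(\delta)$ for all $\delta>0$.

Let $\mathsf P'$ be the random instance with covariate law $P'_X$ and payoffs $\frac12+\mathsf M_{\delta_2/2}V$. It satisfies Assumptions 1 and 2. Its tiles are still independent, because $\delta_2$ is not random. Let $g'$ be its gap, and put $Z(\delta)=P'_X(0<|g'|\le\delta)$. Then

$$\mathbb EZ(\delta)\le\Psi(\delta),\qquad\operatorname{Var}Z(\delta)\le\bar\rho\,\Psi(\delta)/N .$$

For $\delta\in[\delta_1/\log T,1]$, apply Chebyshev's inequality on a geometric grid of ratio $1+\eta/8$. By the last bound in (A.1), $Z(\delta)\le(1-\eta/8)C_0\delta^\alpha$ at all grid points with probability $1-o(1)$.

For $\delta=2^{-k}\delta_1/\log T$ with $k\ge0$, Markov's inequality gives

$$\mathbb P\big(Z(\delta)>C_0(\delta/2)^\alpha\big)\le2(\delta/\delta_1)^{1-\alpha}.$$

These probabilities sum to $o(1)$. Since $Z$ is monotone, $\mathsf P'\in\mathcal P(\mathfrak p)$ with probability $1-o(1)$.

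**Step 5 (From a minimax policy to local rules).** Let $\pi^*$ have worst-case regret at most $\mathcal R^*+1$ on $\mathcal P(\mathfrak p)$. By (A.1) and (A.2), its regret on every realization of $\mathsf P'$ is at most $C_\varepsilon T^\zeta$. Its average regret on $\mathsf P'$ is therefore at most $\mathcal R^*+o(T^\zeta)$.

For each label with $\mathsf n_\ell>0$, choose an inner tile on which the average regret of $\pi^*$ is smallest, and call that regret $\mathcal R_\ell$. Then

$$(1-o(1))\sum_\ell\mathsf n_\ell\mathcal R_\ell\le\mathcal R^*+o(T^\zeta).$$

We have $(1-\eta)|\nu_\ell|\le\mathsf n_\ell+J^d$, and there are $O(1)$ labels. The regret on one tile or one proper bin is at most $CAT\sigma/N$, which is $o(T^\zeta/J^d)$ by (A.1). Hence labels with $\mathsf n_\ell=0$ cost $o(T^\zeta)$ under any rule, and the others satisfy

$$\sum_\ell|\nu_\ell|\,\mathcal R_\ell\le(1+2\eta)\mathcal R^*+o(T^\zeta).\tag{A.7}$$

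We now define a local rule for $\ell$ with arrival probabilities $q_\ell$. The rule runs $\pi^*$ internally. It draws the payoffs outside the chosen tile as in the construction of $\mathsf P'$. When no context arrives, it simulates a round of $\pi^*$ outside the tile. When context $i$ arrives, it draws $x$ uniformly from sub-bin $i$ of the tile and asks $\pi^*$ for an arm $k$. Then:

- With probability $\chi(x)$, it pulls arm $k$ and passes the reward to $\pi^*$.
- Otherwise, it passes $\pi^*$ a simulated Bernoulli reward with mean $\frac12+av^\ell_k(x)$, and leaves the actual pull to the procedure of Step 6.

Fix a proper bin with this label and pair $v$. Let $\Delta_k=\max_{k'}v_{k'}-v_k$. Charge each canonical pull of arm $k$ in context $i$ the $P_X$-mean of $\Delta_k$ on sub-bin $i$. By Lemma 4.2, the regret of the emulated rule is at most $1+3\gamma$ times the expected total charge, plus $(C\gamma+o(1))Tr_B(0)$.

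Let $\Delta'_k$ be the regret of arm $k$ in $\mathsf P'$ when the chosen tile draws $v$. By (A.3), $a\chi\Delta_k\le\Delta'_k+\delta_2$. Given $x$ and $k$, the expected charge from following $\pi^*$ is therefore at most

$$\chi(x)\Delta_k(x)+\delta_1\le a^{-1}\Delta'_k(x)+3\delta_2 .$$

The rewards passed to $\pi^*$ on the tile have means $\frac12+a[\chi(x)\sigma\theta_{ik}+(1-\chi(x))v^\ell_k(x)]$. These are within $2\delta_2$ of the means in $\mathsf P'$. By Pinsker's inequality, the two laws of its history are within total variation $C\delta_2\sqrt{T/N}$. Given the history, the expected regret on the tile in the next round is at most $CA\sigma/N$.

Averaged over $v$, the expected total charge from following $\pi^*$ is thus at most

$$a^{-1}\mathcal R_\ell+C\frac TN\,\delta_2\Big(1+A\sigma\sqrt{T/N}\Big)\le a^{-1}\mathcal R_\ell+C_\varepsilon K^{-\beta}\,\frac{T\sigma}N.\tag{A.8}$$

**Step 6 (The remaining pulls).** Divide $[0,w]^d$ dyadically into cubes $E$ of side $h$, where $\frac12<hT^{1/(2\beta+d)}\le1$. For small $\varepsilon$ we have $h\le\eta^2w$. For large $K$, each $E$ is a union of sub-bins.

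On the visits left to it in $E$, the rule runs the screening test and then plays the verdict. It uses a large constant in place of $A$, and a sample size $n'\asymp h^{-2\beta}\asymp Th^d$. These visits are i.i.d., and their mean gap is within $2Lh^\beta$ of $ag(x)$ for all $x\in E$. We claim that their expected charge is at most

$$CT\int_E|g|\,\big[\Gamma(|g|/h^\beta)+h^{2\beta}\big]\,dP_X .$$

If $\sup_E|g|\le8Lh^\beta$, this follows from the trivial bound $CT\int_E|g|\,dP_X$. Otherwise $g$ has constant sign on $E$ and varies by a factor of at most two. The claim then follows from parts 1 and 2 of Lemma 4.1, whose proofs apply to any i.i.d. stream.

Only cubes that meet $\{\chi<1\}$ receive such visits, and these cubes lie within $2\eta^2w$ of $\mathcal G_U$. By (A.4) and (B.1) below, the expected charge over all proper bins is at most

$$C\eta^2Th^{\beta(1+\alpha)}\le C\eta^2T^\zeta .$$

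**Step 7 (Conclusion).** Let $\Phi$ be the plan formed by these rules. Sum (A.8) over proper bins using (A.2) and (A.7), and add the bounds of Steps 1 and 6 and the emulation error. This gives

$$T\,\mathbb Er(j^*,\Phi)\le(1+C\eta)\mathcal R^*+\big[C\eta+C_\varepsilon(K^{-\beta}+\gamma)+o(1)\big]T^\zeta .$$

The result follows because $K$ and $\gamma$ are chosen after $\varepsilon$. ∎

## Appendix B. Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 4.1

Write $z=z_B$ and $z_i=2^{-i/2}z$. At checkpoint $i$, measure the deviation of the average record from $g_B$ in units of $2^{i/2}\sigma_j$. By Hoeffding's inequality, it is at least $x$ with probability at most $2e^{-x^2/8}$.

*Part 1.* A false verdict at checkpoint $i$ requires a deviation of at least $(A(i+1)+z_i)/3$. Sum over $i$, using $(i+1)^2+z_i^2\ge c\log^2(1+z)$.

If $z_i\ge2A(i+1)$, the test passes checkpoint $i$ without stopping with probability at most $2e^{-z_i^2/32}$. Taking $i=0$ gives the second claim.

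*Part 2.* We have

$$D_B\le\sigma_j^2+\sum_{i\ge1}2^{-i}\,\mathbf 1\{\text{the test passes checkpoint }i\}.$$

The terms with $z_i<2A(i+1)$ sum to at most $CA^2\log^2(2+z)/(1+z)^2$. The other terms have total expectation at most $\sum_i2^{1-i}e^{-z_i^2/32}\le C/(1+z)^2$. Since $\alpha<1$, both bounds are at most $CA^2\Gamma(z)$.

*Part 3.* The oscillation of $g$ on a bin is at most $Cw_0^\beta\le T^{-2\kappa}$. If $z\le T^\kappa$, then $|g|\le2T^{-2\kappa}$ on $B$. Otherwise, consider the checkpoint with $1/z\le2^{-i}<2/z$. The bounds of Part 1 show that, w.o.p., the test has stopped by then with the sign of $g_B$. The pointwise regret is then at most $T^{-2\kappa}+D_B|g_B|\le T^{-2\kappa}+2\sigma_j$.

*Part 4.* The ratio $w_j^\beta/\sigma_j\asymp w_j^{\beta+d/2}\sqrt t$ tends to infinity at $j=0$, and falls by a bounded factor with each level. This gives the bounds on $w$ and $\sigma$, and shows that $j^*$ is among the levels used.

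Splitting the range of $|g|$ dyadically and applying Assumption 3 gives, for every $s>0$,

$$\int|g|\,\Gamma(|g|/s)\,dP_X\le Cs^{1+\alpha}\sum_{k\ge0}2^{-k(1-\alpha)/2}\le Cs^{1+\alpha}.\tag{B.1}$$

At level $j^*$, the oscillation of $g$ on a bin is at most $Cy^2\sigma\le A\sigma/2$. Hence $\Gamma(z_B)\le A^2\Gamma(|g(x)|/\sigma)$ for $x\in B$, and (B.1) bounds $\sum_B\Gamma(z_B)r_B(0)$. Part 2 then bounds $e_{j^*}$.

A nonzero verdict that is not false is correct throughout its bin. By Part 1, decided bins therefore contribute at most $\omega e_{j^*}+CA^2e^{-cA^2}\sigma^{1+\alpha}$ to $u_{j^*}$, and $e^{-cA^2}\le\varepsilon\le\omega$. Undecided bins contribute at most $e_{j^*}$. ∎

### B.2 Proof of Lemma 4.2

Let $S=\lceil\gamma T/(N_jK^d)\rceil$. Then $S\ge T^\kappa$, $S\sigma_j^2=O(1)$, and $S\asymp\gamma Tp_i$ for every $i$. The emulation uses a covariate only through its sub-bin. The real rewards of each pair $(i,k)$ are therefore i.i.d. Bernoulli with mean $\bar f_{ik}$, and the regret has the stated form, with $\tilde\lambda_i$ the real allocation.

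**Converting rewards.** Let $\Sigma$ be the sum of a batch of $S$ real rewards of the pair $(i,k)$. Using an independent Gaussian variable, form

$$Z=\frac{\Sigma-Sc_B}{\sqrt S}+\mathcal N\Big(0,\ \frac1{4a^2}-c_B(1-c_B)\Big).$$

The added variance is bounded away from zero. The central limit theorem and Gaussian smoothing show that $Z$ is within total variation $o(1)$ of $\mathcal N(\sqrt S\sigma_j\theta_{ik},1/(4a^2))$. This is uniform over $c_B\in[0,1]$ and bounded $\theta$, as one sees by passing to convergent subsequences.

Round $S/2+a\sqrt SZ$ to the nearest integer in $[0,S]$, and output a uniformly random binary string of length $S$ with that many ones. By the de Moivre–Laplace local limit theorem, the string is within total variation $o(1)$ of $S$ independent canonical rewards. Only $O(1)$ batches are needed in total, so the combined error is $o(1)$.

**Matching arrivals.** Spend the first $C_1\gamma T$ rounds alternating between the arms in each sub-bin, and store the converted batches. Then restart the clock.

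Run the rule on a simulated sequence of contexts with probabilities $q$, supplying its rewards from the store. On the $r$th real visit to sub-bin $i$, advance the simulation, if necessary, to its $r$th visit to $i$, and copy the action taken there. Act arbitrarily if the simulation ends first. Convert and store each new batch of real rewards as it is completed.

The real and simulated visit counts stay within $S$ of their means at all times w.o.p., and $|p_i/q_i-1|\le3\gamma$. The simulation is therefore never more than $C\gamma T$ rounds ahead of the real process. Its pulls of any pair $(i,k)$ exceed the real pulls by at most $CS$. These constants do not depend on $C_1$, so for large $C_1$ the store is never exhausted.

The real actions in sub-bin $i$ then agree with those of the completed simulation, apart from at most $CS$ pulls. Dividing by $Tp_i$ gives the bound on $|\tilde\lambda_i-\lambda_i(\theta)|$. ∎

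### B.3 Proof of Lemma 4.3

**Polynomial approximation.** The allocation $\lambda_i(\theta)$ is an average over rounds of expectations of $[-1,1]$-valued functions of the history. The divergence between the histories under $\theta$ and $\theta'$ is at most

$$CTN_j^{-1}\sigma_j^2\|\theta-\theta'\|^2\le C\varepsilon^{-2}\|\theta-\theta'\|^2 .$$

By Pinsker's inequality, every allocation is $(C/\varepsilon)$-Lipschitz on $\mathbb R^{2K^d}$.

Consider the continuous functions $\lambda$ for which $e^{-\|\theta\|}\lambda(\theta)$ vanishes at infinity, with norm $\sup_\theta e^{-\|\theta\|}|\lambda(\theta)|$. Polynomials are dense in this space. Indeed, a continuous functional that annihilates them is a signed measure with an exponential moment and with all moments zero. Its Fourier transform is real-analytic and therefore vanishes.

By the Arzelà–Ascoli theorem, the $[-1,1]$-valued $(C/\varepsilon)$-Lipschitz functions are totally bounded in this norm. Hence there is a finite set of polynomials, independent of $T$ and $j$, from which we can choose $Q_i$ for each rule and each $i$ so that

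$$|Q_i(\theta)-\lambda_i(\theta)|\le\gamma e^{\|\theta\|}\quad\text{for all }\theta.$$

**The statistics.** On a labelled bin, let $F_B(\Phi)$ be an unbiased estimator of the polynomial

$$\tfrac12\sigma_j\sum_i\hat p_i(\theta_{i1}-\theta_{i2})Q_i(\theta),$$

conditionally on the first sketch. To construct it, split the second sketch into $O(1)$ parts, and estimate the factors of each monomial from different parts. There are $O(1)$ labels and polynomials, so only $O(1)$ families of statistics arise.

On a labelled bin,

$$\|\theta\|\le K^d+1+\max_{i,k}|\hat f_{ik}-\bar f_{ik}|/\sigma_j .$$

Hoeffding's inequality gives the stated bound on $|F_B|$. It also bounds $\mathbb E[e^{\|\theta\|}\mathbf 1\{B\text{ is labelled}\}\mid s_B=0]$ by a constant that depends only on $K$ and $d$.

**Bias.** Let $G$ be the expected gain per round of the emulated rules over the map $0$, summed over labelled bins. Let $H=\sum_B\mathbb P(s_B=0)r_B(0)$.

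Apply Lemma 4.2 when $\|\theta\|\le\log(1/\gamma)$, and use $|\tilde\lambda_i-\lambda_i|\le2\le2\gamma e^{\|\theta\|}$ otherwise. In both cases,

$$|\hat p_iQ_i(\theta)-p_i\tilde\lambda_i|\le C\gamma p_ie^{\|\theta\|}.$$

Also $\frac12\sum_ip_i|\bar f_{i1}-\bar f_{i2}|\le r_B(0)$. Since $\gamma$ is chosen after $K$, we obtain $|\sum_B\mathbb EF_B-G|\le\varepsilon H/2$.

Write $u_j=u'+H$, where $u'$ is the contribution of decided bins. Then $r(j,\Phi)=u'+H-G$ and $|G|\le H\le e_j$. By (4.1), $u'\ge\varepsilon(e_j-H)$. Finally,

$$\big|I(j,\Phi)-[u'+(1-\varepsilon)(H-G)+\varepsilon H]\big|\le\varepsilon H/2 .$$

Each inequality in (4.2) follows. ∎

### B.4 Proof of Lemma 4.4

**Cost.** The conditional mean of an increment of a running total equals the excess regret over $\varphi$ in that round. The expected excess regret of an experiment is therefore at most the threshold (4.3) plus one. There are $O(\log^2T)$ experiments. By (3.1), $t/N_0\le t^\zeta\log^dT$ and $\zeta>1/2$. The total excess is thus $o(t^\zeta)$.

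**Concentration.** Experiments use disjoint bins, so we may analyze each one as though it were never stopped. Fix $(j,m)$ and $\Phi$, and put

$$\Omega=I(j,\Phi)+r(\varphi)+\operatorname{pen}(j,m).$$

Given the first $t$ rounds, $\hat d_B$ has mean $r_B(\psi_B)-r_B(\varphi)$. First replace $\hat d_B$ by this mean in (4.4). Each bin of level $j$ is audited with probability $m/N_j$, so the resulting scaled sum has expectation $I(j,\Phi)-r(\varphi)$.

This sum has independent terms, one for each bin of level 0. By tameness and Lemma 4.3, each term is at most $CT^{-\kappa}/m$ in absolute value w.o.p. Their second moments sum to at most

$$\frac{(\log T)^{O(1)}}m\Big[T^{-\kappa}\big(u_j+r(\varphi)\big)+\sigma_j^2\Big]\le(\log T)^{O(1)}\,T^{-\kappa/2}\,\Omega^2,$$

where we used $u_j\le2I(j,\Phi)/\varepsilon$.

Next, consider the error made by the replacement. Conditionally, it is a sum of $t$ independent centred terms, each at most $C\sigma_j^2/m$ in absolute value. At most $m\log^2T$ bins are audited w.o.p., so its variance is at most $C\sigma_j^2\log^2T/m$.

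Apply Bernstein's inequality to both sums. We find that w.o.p., for all experiments and plans, the criterion (4.4) plus $2r(\varphi)$ lies in

$$\big[(1-T^{-\kappa/5})\,\Omega,\ (1+T^{-\kappa/5})\,\Omega\big].\tag{B.2}$$

**A good experiment is not stopped.** Take $j=j^*$ and a power of two $m\asymp T^{-\kappa/4}t^{1-\zeta}$. This is an allowed value, because $1-\zeta\le d/(d+2)$ and $\kappa$ is small. Since $\alpha<1$, we have $\operatorname{pen}(j^*,m)=o(t^{\zeta-1})$.

The increments of the running total are bounded, and their conditional means are at most the regret of the pulls made for the experiment. By Azuma's inequality, w.o.p. the total never exceeds

$$\sqrt t\log T+Ct\sum_{B\text{ audited}}\big[D_Br_B(0)+r_B(\psi_B)\big].$$

By (4.1), Bernstein's inequality and Lemma 4.1, the second term is, w.o.p.,

$$O\Big(\frac{tm}{N_{j^*}}\big[u_{j^*}+\operatorname{pen}(j^*,m)\big]\Big)=O\big(T^{-\kappa/4}t/N_0\big).$$

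The total therefore stays below (4.3).

Finally, use (B.2) to compare the selected pair with this experiment and its best plan. The selected pair's value of $\Omega$ is at most $1+3T^{-\kappa/5}$ times theirs. Since $I(j^*,\Phi)=O(t^{\zeta-1})$ for every plan, subtracting $r(\varphi)$ from both sides proves the lemma. ∎
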